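# THE SHAPE OF THE BAYES STOPPING REGION IN SEQUENTIAL SEARCH

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A Bayes stopping region is cut out by infinitely many linear inequalities, one for each way of continuing. It is natural to ask how many of them are needed. We answer this question for the search problem of Chew [2].

An object lies in box $i$ with probability $p_i$, $i=1,\dots,R$, or in an unsearchable location with probability $p_0$. An inspection of box $i$ costs $c_i>0$. If the object is there, it is overlooked with probability $\alpha_i\in(0,1)$, independently of other inspections. A searcher who stops without the object pays a penalty $c>0$.

The Bayes stopping region $S_B$ consists of the priors for which immediate stopping is optimal. Let $S^{(k)}\supset S_B$ be the set of priors for which no plan of at most $k$ inspections improves on stopping. The *look-ahead depth* is
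$$L(c)=\inf\{k:S^{(k)}=S_B\}.$$
In [2] all $c_i=1$, and $S^{(1)}$ is the region called $S_U$. We admit $p_0=0$, which merely replaces the regions of [2] by their closures.

Blackwell (see [6]) showed that a searcher who may not stop should always inspect a box with the largest ratio of detection probability to cost. Chew [2] and Ross [8] showed that this order remains optimal when stopping is allowed. For unit costs, Theorems 3.2 and 4.1 of [2] imply that $L(c)\le R$ when $c$ is large. Chew [3] obtained optimality of the $R$-stage look-ahead for unequal costs, again under a restriction on the penalty. These results leave open whether $L(c)$ is finite for the remaining penalties.

The answer involves two other parts of the subject. One is periodicity: Matula [6] showed that a prior positive on every box admits an ultimately periodic optimal search exactly when the numbers $\lambda_i=\log(1/\alpha_i)$ have rational ratios. The other is the game, studied by Norris [7], Bram [1], and Clarkson, Lin and Glazebrook [4], in which an opponent hides the object so as to maximize the expected cost of finding it.

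For a nonempty set $A$ of boxes, let $v_A$ be the value of this game played on $A$, and put
$$r(A)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{1/\lambda_i:i\in A\},\qquad d(A)=|A|-r(A).$$
Thus $d(A)$ counts independent rational relations. When $A$ contains every box we write simply $r$ and $v$.

In Section 2 we find the least penalty at which it is optimal never to stop. As the prior ranges over those with support $A$, this penalty ranges over a compact interval $J_A=[\underline v_A,v_A]$. Define
$$E=\bigcup_{A:\ r(A)\ge2}J_A. \tag{1.1}$$
Section 3 contains the main result: *$L(c)$ is finite if and only if $S_B$ is a polytope, and this happens if and only if $c\notin E$.* The set $E$ is empty when $r=1$. It is a nonempty finite set of game values when $r=R\ge2$. In every other case it contains a nondegenerate interval.

Section 4 measures how far $S_B$ is from a polytope. For $c\in E$ outside a set of Hausdorff dimension zero, the extreme points of $S_B$ have Hausdorff dimension
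$$\max\{d(A)-1:\ r(A)\ge2,\ c\in J_A\}.$$
In an example with four boxes, unit costs and rational $\alpha_i$, there are uncountably many extreme points for every penalty in an interval.

**2. Searching without stopping.** Let $\Delta$ be the simplex of priors $p=(p_0,\dots,p_R)$, let $e_0=(1,0,\dots,0)$, and let $\|\cdot\|$ be the $\ell^1$ norm. A *plan* is a finite, possibly empty, sequence $w$ of boxes. It has length $|w|$ and total cost $c(w)=\sum_n c_{w_n}$, and $w|n$ denotes its first $n$ terms.

For a vector $x\ge0$, form $D_wx$ by multiplying $x_i$ by $\alpha_i$ once for each occurrence of $i$ in $w$. The plan fails with probability $\|D_wp\|$, and the posterior is then $T_wp=D_wp/\|D_wp\|$. Define the linear functions
$$I_w(x)=\sum_{n=1}^{|w|}c_{w_n}\|D_{w|(n-1)}x\|,\qquad g_w(x)=I_w(x)-c(\|x\|-\|D_wx\|).$$
Then $I_w(p)$ is the expected inspection cost of $w$, and $c+g_w(p)$ is its risk. The risk of an unending procedure, if finite, is the limit of the risks of its truncations. Hence the Bayes risk is $f(p)=c+\inf_w g_w(p)$, and
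$$S_B=\{p\in\Delta:g_w(p)\ge0\text{ for all }w\},\qquad S^{(k)}=\{p\in\Delta:g_w(p)\ge0\text{ for }|w|\le k\}.$$

Put $\rho_i(x)=x_i(1-\alpha_i)/c_i$ and $\rho^*(x)=\max_i\rho_i(x)$. The $(m+1)$st inspection of box $i$, written $a=(i,m)$, has cost $c_a=c_i$ and *index* $\rho_a=\alpha_i^m\rho_i(x)$. A finite or infinite sequence of boxes is *one-stage* for $x$ if each of its inspections has the largest index then available. Two boxes are *tied* at $x$ if some inspection of one has the same index as some inspection of the other.

For $p_0=0$, let $V(p)$ be the least expected cost of finding the object, and extend $V$ homogeneously. It is concave and nondecreasing, and $f\le V$. By Blackwell's theorem every one-stage procedure attains it. Inspection $a$ makes the discovery with probability $c_a\rho_a$, so
$$V(x)=\sum_a c_a^2\rho_a+\sum_{\{a,a'\}}c_ac_{a'}\min(\rho_a,\rho_{a'}),\qquad \|x\|=\sum_ac_a\rho_a, \tag{2.1}$$
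where $\{a,a'\}$ runs over unordered pairs of distinct inspections. This is the usual pairwise form of the cost of an index rule. It converges because $\min(\rho_a,\rho_{a'})\le(\rho_a\rho_{a'})^{1/2}$.

Since $V(p)\le I_w(p)+V(D_wp)$, we also have
$$c+g_w(p)\ge V(p)+\|D_wp\|\,[c-V(T_wp)], \tag{2.2}$$
with equality when $w$ is one-stage for $p$.

Let $F_A$ be the set of priors whose support is exactly the set of boxes $A$. The game value $v_A$ is the maximum of $V$ on the closure of $F_A$ [4]. By concavity it equals $\sup_{F_A}V$.

LEMMA 2.1. *Let $x(t)$ be a continuously differentiable curve of nonnegative vectors with support $A$.*

(i) *$V(x(t))$ is differentiable at $t_0$ if and only if $\log(x_i/x_j)$ has derivative zero at $t_0$ for every pair $i,j\in A$ tied at $x(t_0)$.*

(ii) *If $\lambda_i/\lambda_j$ is irrational and the derivative of $\log(x_i/x_j)$ never vanishes, then $V(x(t))$ is not differentiable throughout any interval.*

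(iii) *If $r(A)\ge2$, then $V$ is strictly concave on $F_A$.*

PROOF. Near $t_0$ the logarithms of the nonzero terms of (2.1) have a common Lipschitz constant. By dominated convergence, one-sided derivatives may be taken term by term. The right derivative of each term is at most its left derivative. The inequality is strict exactly for a term $\min(\rho_a,\rho_{a'})$ whose arguments are equal and have different derivatives. This gives (i).

If $\lambda_i/\lambda_j$ is irrational, the numbers $m\lambda_i-n\lambda_j$, for integers $m,n\ge0$, are dense in the line. So in (ii) the two boxes are tied for a dense set of $t$, and (i) applies.

For (iii), suppose $V$ is affine on a segment in $F_A$. Along it, each ratio $x_i/x_j$ is constant or has nonvanishing derivative. By (ii) it is constant whenever $\lambda_i/\lambda_j$ is irrational. If $\lambda_i/\lambda_j$ is rational, some $\lambda_h$, $h\in A$, is incommensurable with both, so $x_i/x_j$ is again constant. The segment is therefore a point. ∎

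Fix a basis $\nu^1,\dots,\nu^d$, $d=d(A)$, of the group of integer vectors $\nu$ with $\sum_{i\in A}\nu_i/\lambda_i=0$. Define $\phi:F_A\to\mathbb R^d/\mathbb Z^d$ by
$$\phi(p)=\Big(\sum_{i\in A}\nu_i^h\lambda_i^{-1}\log p_i\Big)_{h=1,\dots,d}.$$
This expression is unchanged by rescaling $p$ or by applying any $T_w$. In logarithmic coordinates $\phi$ is induced by a linear map onto $\mathbb R^d$, so it is smooth, open and surjective. We call its fibers *classes*. The space
$$H_A=\Big\{\tau\in\mathbb R^A:\sum_i\nu_i^h\tau_i/\lambda_i=0,\ h=1,\dots,d\Big\}$$
has dimension $r(A)$. For $\tau\in H_A$, the normalization of $(p_ie^{\tau_i})$ lies in the class of $p$.

Call $p\in F_A$ *balanced* if $\rho_i(p)>\alpha_i\rho^*(p)$ for every $i\in A$. These points play the part of the recurrent phase of a search in [6] and [7]. Finally, put
$$M(p)=\sup_wV(T_wp).$$

THEOREM 2.1. *Let $p\in F_A$ have class $C$, and let $p(n)$ be the successive posteriors under any one-stage procedure for $p$.*

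(i) *$V$ attains its maximum on $C$, every maximizer is balanced, and*
$$M(p)=\max_CV=\limsup_nV(p(n)).$$

(ii) *Never stopping is optimal, that is $f(p)=V(p)$, if and only if $c\ge M(p)$.*

(iii) *$M=\mu\circ\phi$ for a continuous function $\mu$, and $J_A=M(F_A)$ is a compact interval with right endpoint $v_A$. If $r(A)\ge2$, then $J_A$ is a single point if and only if $d(A)=0$.*

Two lemmas prepare the proof.

LEMMA 2.2. *Every balanced point $p'$ of $C$ is a limit point of $p(n)$.*

PROOF. We use Kronecker's theorem ([5], Chapter 3) in the following form. Let $\omega,\xi$ be real vectors such that $\nu\cdot\xi$ is an integer for every integer vector $\nu$ with $\nu\cdot\omega=0$. Then $t\omega-\xi$ tends to zero modulo the integer lattice along some sequence of real $t\to\infty$.

Take $\omega_i=1/\lambda_i$ and $\xi_i=\lambda_i^{-1}\log(p_i'/p_i)$. We obtain $t\to\infty$ and integers $m_i\to\infty$ with $e^t\alpha_i^{m_i}p_i\to p_i'$. Since $p'$ is balanced, we may choose $\sigma$ with $\rho^*(p')<\sigma<\min_{i\in A}\rho_i(p')/\alpha_i$. Eventually the inspections whose index at $p$ exceeds $\sigma e^{-t}$ are exactly the first $m_i$ of each box $i\in A$. Every one-stage procedure makes these before all others. Hence $p(\sum_i m_i)\to p'$. ∎

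LEMMA 2.3. *Suppose $y\in C$ is not balanced, and $V(T_jy)\le V(y)$ for some box $j$ of largest index. Then $V(y')>V(y)$ for some balanced $y'\in C$.*

PROOF. Write $\rho^*=\rho^*(y)$. From $V(y)=c_j+(1-c_j\rho^*)V(T_jy)$ we obtain $V(y)\le1/\rho^*$.

For $i\in A$ let $n_i\ge0$ be the largest integer with $\alpha_i^{-n_i}\rho_i(y)\le\rho^*$, and put $x_i=\alpha_i^{-n_i}y_i$. Then $y'=x/\|x\|$ is balanced and lies in $C$.

The inspections for $x$ are those for $y$ together with a nonempty finite set of new ones. All have index at most $\rho^*$, so $\min(\rho_a,\rho_{a'})\ge\rho_a\rho_{a'}/\rho^*$. Among the new terms in (2.1), keep only those pairing a new inspection with an old one. This gives
$$V(x)-V(y)>\sum_{a\text{ new}}c_a\rho_a/\rho^*=(\|x\|-1)/\rho^*\ge(\|x\|-1)V(y).$$
Thus $V(y')>V(y)$. ∎

PROOF OF THEOREM 2.1. Let $C'$ be the compact set of points of $C$ with $\rho_i\ge\alpha_i\rho^*$ for all $i\in A$. A one-stage search started in $C$ stays in $C'$ once each box of $A$ has been inspected, because the indices used are nonincreasing. Put $M'=\max_{C'}V$.

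Suppose $V>M'$ somewhere in $C$. Along a one-stage search from that point $V$ is eventually at most $M'$, so it takes a largest value at some posterior $y\notin C'$. Lemma 2.3 gives a point of $C'$ with a still larger value, which is impossible. Thus $M'=\max_CV$. By Lemma 2.3 again, every maximizer is balanced. Lemma 2.2 now gives
$$M'\le\limsup_n V(p(n))\le M(p)\le M',$$
which proves (i).

If $c\ge M(p)$, then (2.2) shows that every plan has risk at least $V(p)$. If $c<M(p)$, then $V(p(n))>c$ for some $n$, and equality in (2.2) gives a plan of smaller risk. This proves (ii).

If $|\log(p_i/p_i')|\le\epsilon$ for all $i\in A$, monotonicity and homogeneity give $|\log V(T_wp)-\log V(T_wp')|\le2\epsilon$ for all $w$. So $M$ is continuous. It is constant on classes, and hence equals $\mu\circ\phi$ with $\mu$ continuous. The torus is compact and connected, so $J_A$ is a compact interval. Its maximum is $\sup_{F_A}V=v_A$.

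If $r(A)\ge2$, strict concavity shows that $v_A$ is attained in only one class. Then $\mu$ is constant exactly when the torus is a point. ∎

**3. When the Bayes region is a polytope.** Define
$$K_A(c)=\{p\in F_A:V(p)=M(p)=c\},\qquad K(c)=\bigcup_{A:\ r(A)\ge2}K_A(c).$$
By Theorem 2.1, $K_A(c)$ consists of the priors in $F_A$ for which stopping at once and never stopping are both optimal. The same theorem shows that $K(c)$ is nonempty exactly when $c$ belongs to the set $E$ of (1.1).

THEOREM 3.1. *Every $p\in\Delta\setminus K(c)$ has a neighborhood in which $S_B$ coincides with some $S^{(k)}$. Moreover, the following are equivalent:*

(a) *$L(c)<\infty$;*

(b) *$S_B$ is a polytope;*

(c) *$c\notin E$.*

We shall use the identities
$$g_{uw}(x)=g_u(x)+g_w(D_ux),\qquad g_i(x)=c_i(\|x\|-c\rho_i(x)),\qquad g_w(e_0)=c(w), \tag{3.1}$$
and two lemmas. The first is a form of the ordering result of Chew [2] and Ross [8].

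LEMMA 3.1. *Let $x\ge0$ satisfy $g_u(x)\ge0$ for all $u$, and let $g_w(x)=0$ with $w$ nonempty. Then $w$ is one-stage for $x$, and all its indices are at least $x_0/c$.*

PROOF. The plan $w$ minimizes $g_u(x)$. For $i\ne j$ we have $g_{ij}-g_{ji}=c_ic_j(\rho_j-\rho_i)$. Interchanging neighbors therefore shows that the indices along $w$ are nonincreasing.

Deleting the last inspection cannot improve $w$, so by (3.1) its index is at least $\|D_wx\|/c\ge x_0/c$. Appending an inspection cannot improve $w$, so every unused index is at most $\|D_wx\|/c$. ∎

LEMMA 3.2. *If $y\in S^{(k)}\setminus S_B$, there is a $t>0$ such that $x=y+te_0$ satisfies*
$$g_u(x)\ge0\ \text{ for all }u,\qquad g_u(x)>0\ \text{ for }1\le|u|\le k,$$
*and $g_w(x)=0$ for some $w$ with $|w|>k$. Also $t\le(1+c/\min_ic_i)\|y-p\|$ for every $p\in S_B$.*

PROOF. Let $t$ be the supremum of $-g_w(y)/c(w)$ over nonempty plans. It is positive, and it is attained because $-g_w(y)\le c$. The first assertions follow from $g_u(x)=g_u(y)+tc(u)$.

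The coefficients of $g_w$ lie in $[-c,c(w)]$. Since $g_w(p)\ge0$, we get $-g_w(y)\le(c(w)+c)\|y-p\|$, which gives the bound on $t$. ∎

PROOF OF THEOREM 3.1. (i) *The local assertion.* Suppose $p$ has no such neighborhood. We show that $p\in K(c)$.

There are $y^k\in S^{(k)}\setminus S_B$ with $y^k\to p$. The sets $S^{(k)}$ are closed and decreasing, so $p\in S_B$. Lemma 3.2 gives vectors $x^k\to p$ and plans $w^k$ with $|w^k|>k$ and $g_{w^k}(x^k)=0$. Pass to a subsequence along which $w^k$ converges term by term to an infinite sequence $\delta$. By Lemma 3.1 and continuity, $\delta$ is one-stage for $p$.

Let $u$ be an initial segment of $\delta$. For large $k$,
$$I_u(x^k)\le I_{w^k}(x^k)\le c\|x^k\|.$$
Hence $p_0c(u)\le I_u(p)\le c$. As $u$ is arbitrary, $p_0=0$ and $V(p)\le c$. Since $p\in S_B$, in fact $V(p)=c$. Equality in (2.2) now reads
$$0\le g_u(p)=\|D_up\|\,[c-V(T_up)].$$
By Theorem 2.1(i), $M(p)=c$. Thus $p\in K_A(c)$, where $A$ is its support, and $p$ is balanced.

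It remains to exclude $r(A)=1$. In that case there are positive integers $n_i$ and a number $\beta\in(0,1)$ with $\alpha_i^{n_i}=\beta$ for all $i\in A$. As $p$ is balanced, the inspections with index above $\beta\rho^*(p)$ are exactly the first $n_i$ of each box $i\in A$. They form an initial segment $u$ of $\delta$.

For large $k$ write $w^k=uu^k$. Let $z^k$ be $x^k$ with its coordinates in $A$ replaced by zero. Then $D_ux^k=\beta x^k+(1-\beta)z^k$, so
$$0=g_{w^k}(x^k)=g_u(x^k)+\beta g_{u^k}(x^k)+(1-\beta)g_{u^k}(z^k). \tag{3.2}$$
For $k\ge|u|$ the first term on the right is positive, and the second is nonnegative.

Now $\delta$ uses only boxes of $A$. So for large $k$ the plan $u^k$ begins with inspections in $A$ of total cost at least $c$. These leave $z^k$ unchanged, whence $I_{u^k}(z^k)\ge c\|z^k\|$. The third term is therefore nonnegative as well, contradicting (3.2).

(ii) *(c) implies (a).* If $c\notin E$, then $K(c)$ is empty. Cover $\Delta$ by finitely many of the neighborhoods just obtained, and take the largest $k$.

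(iii) *(a) and (b) are equivalent.* Each $S^{(k)}$ is a polytope, so (a) implies (b). For the converse, note that
$$g_w(p)\ge p_0c(w)-c(1-p_0). \tag{3.3}$$
Thus $S_B$ contains a neighborhood of $e_0$ in $\Delta$ and has full dimension.

Suppose $S_B$ is a polytope. Take a facet not contained in the boundary of $\Delta$, and a relative interior point $p$ of that facet. Then $p$ is interior to $\Delta$, and by (3.3) all but finitely many $g_w$ are positive on a fixed neighborhood of $p$. So $g_w(p)=0$ for some nonempty $w$, and $g_w\ge0$ is the inequality defining the facet. There are finitely many facets, so (a) holds.

(iv) *(a) implies (c).* Suppose $S_B=S^{(k)}$ and $c\in J_A$, where $r(A)\ge2$. Choose a class $C\subset F_A$ with $\max_CV=c$. Let $P$ be its set of maximizers, a compact set of balanced points. By (2.2), every $p\in P$ lies in $S_B$, and $g_w(p)=0$ implies $T_wp\in P$.

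By strict concavity, each $p\in P$ is a limit of points of $F_A$ with $V<c$. These points are outside $S_B=S^{(k)}$. Hence $g_w(p)=0$ for some $w$ with $1\le|w|\le k$, and this $w$ is one-stage by Lemma 3.1.

Repeat the argument from $T_wp$, and so on. This produces a one-stage procedure whose posteriors all lie in the compact set $\bigcup_{|w|\le k}T_wP$. By Lemma 2.2, that set contains every balanced point of $C$.

Since $\dim H_A\ge2$, there is a $\tau\in H_A$ with $\tau_i\ne\tau_j$ for some $i,j$. The ratio $\lambda_i/\lambda_j$ is irrational, since an integer relation between $1/\lambda_i$ and $1/\lambda_j$ would force $\tau_i=\tau_j$.

Fix $p\in P$ and put $y(t)=(p_he^{t\tau_h})_{h\in A}$. For small $|t|$, the normalization of $y(t)$ is a balanced point of $C$. If finitely many closed sets cover an interval, one of them contains a subinterval. So for some $w$ the curve $x(t)=D_w^{-1}y(t)$ has its normalization in $P$ throughout an interval. There $V(x(t))=c\|x(t)\|$ is differentiable, contrary to Lemma 2.1(ii). ∎

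Combining this with Theorem 2.1(iii), we obtain the following classification.

COROLLARY 3.1. (i) *If $r=1$, then $L(c)<\infty$ for every $c$.*

(ii) *If $r=R\ge2$, then $L(c)=\infty$ exactly when $c=v_A$ for some set $A$ of at least two boxes.*

(iii) *If $1<r<R$, then $L(c)=\infty$ throughout a nondegenerate interval with right endpoint $v$.*

Thus, when $r\ge2$, the game value $v$ is the largest penalty at which no finite look-ahead is exact. The next result shows that even an isolated point of $E$ affects the penalties near it, and gives an explicit depth above $v$.

THEOREM 3.2. *$L(c)\to\infty$ as $c$ tends to any point of $E$. For $c>v$,*
$$L(c)\le\sum_{i=1}^R\left(1+\left\lfloor\frac2{\lambda_i}\log\frac{c+v}{c-v}\right\rfloor\right). \tag{3.4}$$

PROOF. Suppose $L(c)>k$. Add a small positive multiple of $e_0$ to a point of $S^{(k)}\setminus S_B$ and normalize. At the resulting prior, $g_u>0$ for $1\le|u|\le k$ and $g_w<0$ for some $w$. These finitely many strict inequalities persist for nearby penalties. This proves the first assertion.

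Now let $c>v$ and $p\in S_B$. We claim that
$$p_0\ge[(c-v)/(c+v)]^2. \tag{3.5}$$
We may assume $p_0<1$. Write $p=p_0e_0+(1-p_0)p'$ and $\epsilon=(c-v)/(2c)$. Let $u$ be a shortest one-stage plan for $p'$ with $\|D_up'\|\le\epsilon$. Then $\epsilon c(u)\le I_u(p')\le V(p')\le v$, and so
$$0\le g_u(p)\le p_0v/\epsilon-(1-p_0)(c-v)/2.$$
This rearranges to (3.5).

If $L(c)>k$, Lemma 3.2 and normalization give $p\in S_B$ and a plan $w$ with $|w|>k$ and $g_w(p)=0$. The indices of $w$ are at most $1/c$, because every $g_i(p)\ge0$. They are at least $p_0/c$ by Lemma 3.1. Hence $w$ inspects box $i$ at most $1+\lfloor\lambda_i^{-1}\log(1/p_0)\rfloor$ times. Together with (3.5), this gives (3.4). ∎

**4. The extreme points of $S_B$.** Write $\operatorname{ext}S_B$ for the set of extreme points of $S_B$, and $\dim_H$ for Hausdorff dimension.

THEOREM 4.1. (i) *$K(c)\subset\operatorname{ext}S_B$. The remaining extreme points form an at most countable set, which can accumulate only in $K(c)$.*

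(ii) *If $r(A)\ge2$ and $\underline v_A<c<v_A$, then $\dim_H\operatorname{ext}S_B\ge d(A)-1$.*

(iii) *There is a set $Z\subset\mathbb R$ of Hausdorff dimension zero, depending on the $\alpha_i$ and $c_i$, such that for $c\in E\setminus Z$,*
$$\dim_H\operatorname{ext}S_B=\max\{d(A)-1:\ r(A)\ge2,\ c\in J_A\}. \tag{4.1}$$

The upper bound rests on the scarcity of one-stage procedures. For balanced $p\in F_A$, let $\delta$ be the one-stage procedure that breaks ties in favor of the smallest label. Let $m(i,n)$ count the inspections of box $i$ among its first $n$. The expected cost of $\delta$, given that the object is in box $i\in A$, is
$$\gamma_i(p)=\sum_{n\ge1}c_{\delta_n}\alpha_i^{m(i,n-1)}.$$
Let $\Gamma_A\subset\mathbb R^A$ be the set of all these vectors $\gamma(p)$. The count in the next lemma is the familiar polynomial bound for codings of a translation of the torus.

LEMMA 4.1. *There is a $\theta\in(0,1)$ such that, for each $n$, $\Gamma_A$ is covered by at most $(2n^2+1)^{R^2}$ sets of diameter $O(\theta^n)$. In particular, $\Gamma_A$ has upper box dimension zero.*

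PROOF. Suppose the $n$th inspection has index $e^{-t}\rho^*(p)$. Since $p$ is balanced, $|m(i,n)-t/\lambda_i|\le1$ for $i\in A$. Therefore
$$n\le|A|+t\sum_{i\in A}\lambda_i^{-1},\qquad \alpha_i^{m(i,n)}\le e^{-t}/\alpha_i.$$
So the tails of the series for $\gamma_i(p)$ decrease geometrically, uniformly in $p$.

The first $n$ terms of $\delta$ are determined by the position of each ratio $\rho_i/\rho_j$ relative to the numbers $\alpha_j^{m'}/\alpha_i^m$, $0\le m,m'<n$. Each ratio has at most $2n^2+1$ positions. ∎

PROOF OF THEOREM 4.1. (i) Let $p\in K_A(c)$ with $r(A)\ge2$. Then $p\in S_B$. If $p$ were interior to a segment in $S_B$, we could shorten the segment so that it lay in $F_A$. At its endpoints $V\ge f=c$, and strict concavity would give $V(p)>c$. So $p$ is extreme.

By Theorem 3.1, every point outside $K(c)$ has a neighborhood containing only finitely many extreme points. The rest of (i) follows.

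(ii) Put $d=d(A)$, which is at least one, and regard $\mu$ as a periodic function on $\mathbb R^d$. There are two balls of equal radius with $\mu<c$ on the first and $\mu>c$ on the second. Every segment joining a point of the first to its translate in the second meets $\{\mu=c\}$. So an orthogonal projection of this level set contains a $(d-1)$-dimensional ball.

By Theorem 2.1(i), $\phi$ maps $K_A(c)$ onto the corresponding level set in the torus. Since $\phi$ is locally Lipschitz, $\dim_HK_A(c)\ge d-1$. Now apply (i).

(iii) Fix $A$ with $r(A)\ge2$ and $d=d(A)\ge1$. For $p\in F_A$, let $B_1,\dots,B_b$ be the connected components of the graph on $A$ that joins tied boxes. Write $p=\sum_hy_h\eta^h$, where $\eta^h$ is a probability vector on $B_h$. Call $(\eta^1,\dots,\eta^b)$ the *pattern* of $p$.

A tie confines a ratio $p_i/p_j$ to a countable set, so there are only countably many patterns. By Lemma 4.1, the set
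$$Z_A=\{\eta\cdot\gamma:\ \eta\text{ occurs in some pattern},\ \gamma\in\Gamma_A\}$$
has Hausdorff dimension zero. We claim that
$$\dim_HK_A(c)\le d-1\qquad\text{for }c\notin Z_A. \tag{4.2}$$

It is enough to treat the points of $K_A(c)$ with one fixed pattern. Let $H$ consist of the $\tau\in\mathbb R^b$ for which the vector equal to $\tau_h$ on each $B_h$ belongs to $H_A$. This space is defined by $d$ linear equations, so $\dim H^\perp\le d$.

Let $p=\sum_hy_h\eta^h\in K_A(c)$ have the given pattern. It is balanced, so we may put $\ell_h=\eta^h\cdot\gamma(p)$. For $\tau\in H$ let $x(t)=\sum_hy_he^{t\tau_h}\eta^h$. Then
$$V(x(t))\le\sum_hy_he^{t\tau_h}\ell_h,\qquad V(x(t))\le c\sum_hy_he^{t\tau_h}.$$
The first inequality comes from using the procedure chosen for $p$. The second holds because $p$ maximizes $V$ on its class. Both are equalities at $t=0$.

No two boxes in different components are tied at $p$, so $V(x(t))$ is differentiable at $0$ by Lemma 2.1(i). The two upper bounds must therefore have the same derivative there:
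$$\sum_h\tau_hy_h(\ell_h-c)=0\qquad\text{for all }\tau\in H.$$

Thus $z=(y_h(\ell_h-c))_h$ lies in $H^\perp$. Since $c\notin Z_A$, no $\ell_h$ equals $c$. Hence $z\ne0$, and $y$ is the normalization of
$$\big(z_h/(\eta^h\cdot\gamma(p)-c)\big)_{h=1,\dots,b}.$$
This expresses $p$ as a fixed rational function of $\gamma(p)$ and $z/\|z\|$, with nonzero denominators. The points in question therefore lie in a locally Lipschitz image of a subset of $\Gamma_A\times\Sigma$, where $\Sigma$ is the unit sphere of $H^\perp$. By Lemma 4.1, this product has Hausdorff dimension at most $d-1$. This proves (4.2).

Let $Z$ be the union of the sets $Z_A$ and the endpoints of all the $J_A$. For $c\in E\setminus Z$, every $J_A$ containing $c$ has $c$ in its interior, and so has $d(A)\ge1$. Formula (4.1) now follows from (i), (ii) and (4.2). ∎

Some exceptional set is needed in (iii). At $c=v$ each $K_A(c)$ with $r(A)\ge2$ has at most one point, so $\operatorname{ext}S_B$ is at most countable however large $d(A)$ may be.

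We close with two illustrations, both with unit costs. First let $R=2$, $\alpha_1=\frac12$ and $\alpha_2=\frac13$. Then $S_B$ is a polygon for every penalty except $c=v$. At that penalty it has infinitely many vertices, whose only accumulation point is the hider's optimal strategy.

Next let $R\ge3$, and take
$$\alpha_1=\dots=\alpha_{R-1}=10^{-(R-1)},\qquad\alpha_R=1/20.$$
For the set of all boxes, $r=2$ and $d=R-2$. Under the uniform prior on the boxes, no inspection makes the discovery with probability above $1/R$. Hence $v\ge(R+1)/2$.

On the other hand, take $p_0=0$, $p_R>0$, and $p_i>0$ proportional to $10^{-i}$ for $i<R$. The indices of the first $R-1$ boxes merge into one geometric progression of ratio $1/10$, and this remains so throughout a one-stage search. By (2.1), each $V(p(n))$ is the optimal cost of a two-box problem with overlook probabilities $1/10$ and $1/20$. Alternating between those two boxes, with the first chosen by a fair coin, costs at most $2/0.9-1/2=31/18$ on average. So $M(p)\le31/18$.

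Consequently, for every penalty with
$$31/18<c<(R+1)/2,$$
no finite look-ahead determines $S_B$, and $\dim_H\operatorname{ext}S_B\ge R-3$. Equality holds for almost every such $c$. In particular, for $R=4$ and $c=2$ the Bayes stopping region has uncountably many extreme points.

## REFERENCES

[1] BRAM, J. (1963). A 2-player $N$-region search game. IRM-31, Operations Evaluation Group, Center for Naval Analyses.

[2] CHEW, M. C., JR. (1967). A sequential search procedure. *Ann. Math. Statist.* **38** 494–502.

[3] CHEW, M. C., JR. (1973). Optimal stopping in a discrete search problem. *Operations Res.* **21** 741–747.

[4] CLARKSON, J., LIN, K. Y. and GLAZEBROOK, K. D. (2023). A classical search game in discrete locations. *Math. Oper. Res.* **48** 687–707.

[5] LEVITAN, B. M. and ZHIKOV, V. V. (1982). *Almost Periodic Functions and Differential Equations.* Cambridge University Press.

[6] MATULA, D. (1964). A periodic optimal search. *Amer. Math. Monthly* **71** 15–21.

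[7] NORRIS, R. C. (1962). Studies in search for a conscious evader. Technical Report 279, M.I.T. Lincoln Laboratory.

[8] ROSS, S. M. (1969). A problem in optimal search and stop. *Operations Res.* **17** 984–992.
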